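# Initial State Interventions Reduce Imitation Learning to Single-Frame Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imitator can fit its demonstrations almost perfectly by copying a nuisance feature and still fail in closed loop. When the expert has memory, avoiding this failure from ordinary demonstrations is cryptographically hard. We prove that initial state interventions remove the obstacle. Suppose demonstrations start from several unknown initial state distributions whose trajectory laws approximately span the later behavior of the system. Then imitation from raw images reduces, in polynomial time, to supervised regression on a single image. The learner never sees a state, queries the expert, or executes a policy. No disentanglement, faithfulness, observability, or bound on the reaction horizon is assumed. The reduction also yields a conservative and maximal observation mask. With exact resets of a finite system and two nondegeneracy conditions, it simulates expert queries offline even under unobserved confounding.

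## I. INTRODUCTION

Behavior cloning is prone to *causal confusion*, in which a policy relies on features that only accompany the expert's actions [2]. The usual remedy is to query the expert on the learner's own trajectories [3]. Pfrommer, Bai, Lee, and Sojoudi [1] proposed a cheaper one. In a time-invariant system, an intervention at the first step can stand in for interventions at later steps. Their masking algorithm asymptotically retains the observations that the expert uses. It requires a disentangled representation and faithfulness, and it has no closed-loop guarantee. They single out disentanglement and observability of the confounders as the main limitation of their work.

A variant of the brake light example of [2] shows what else is at stake. A driver watches the road for a while, decides whether to brake based on everything seen so far, and then holds that decision. A policy that copies the brake light predicts all but one action in each demonstration. Once deployed, it never brakes. The missing action is determined by the history, so the difficulty lies in computing which function of the history to use.

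Existing methods do not resolve this difficulty from demonstrations alone. Log-loss behavior cloning is statistically efficient if one can optimize over the whole policy class [4], but even finite-state sequence models encode noisy parities [5]. Spectral and regression-based algorithms need well-conditioned statistics of short futures [6], [7], and observability yields quasi-polynomial algorithms [8]. General hidden Markov models over a finite alphabet can be learned in polynomial time from continuations of adaptively chosen histories [10], a result that answered a question of [9]. Related results use logit queries [11]. Both forms of access are expert queries. Resets also permit reductions to regression in reinforcement learning when the current observation determines the state [12].

Unobserved confounders pose a further problem, since the expert's actions then reveal information that the imitator's actions do not [13]. Known remedies use queries [13], recurrence [14], additive noise with instruments [15], or a known causal graph [16].

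This paper shows that the principle of [1] gives efficient imitation from non-adaptive data. Section III presents the method, Section IV states its guarantees, and Section V analyzes the example above. Complete proofs are in the appendix.

## II. NOTATION AND BACKGROUND

We write $[k]=\{1,\dots,k\}$. The Euclidean and operator norms are $\|\cdot\|$, and the $\ell_1$ and $L_1$ norms are $\|\cdot\|_1$. Total variation distance $\mathrm{TV}$ is half the $L_1$ distance. We set $\|v\|_{\Sigma^{-1}}=\|\Sigma^{-1/2}v\|$. Running times count real arithmetic operations.

### A. Systems and resets

States $S_t\in\mathcal S$ and images $I_t\in\mathcal I$ lie in standard Borel spaces. Actions $A_t$ lie in a finite set $\mathcal A$. The system evolves by
$$I_t\sim \mathsf E(\cdot\mid S_t),\qquad A_t\sim\pi_E(\cdot\mid S_t,I_t),\qquad S_{t+1}\sim\mathsf F(\cdot\mid S_t,I_t,A_t).$$
The state includes the plant, any nuisance variables, and the expert's memory. Only the *symbols* $X_t=(I_t,A_t)\in\mathcal X$ are recorded.

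A *reset* is a distribution of $S_1$. We have $k$ resets, and reset $1$ is the initial distribution at deployment. Let $P_j$ be the law of $(X_1,X_2,\dots)$ under reset $j$. A demonstration consists of a uniform index $J\in[k]$ and $T$ symbols drawn from $P_J$. The learner does not know the reset distributions.

### B. Densities

Let $\nu$ be the product of the law of $I_1$ in a demonstration and the uniform law on $\mathcal A$. We can sample from $\nu$. All integrals over symbols and words are against $\nu$ and its powers.

For a word $y$, let $p(y)=(p_1(y),\dots,p_k(y))^\top$ collect the densities of the first $|y|$ symbols under $P_1,\dots,P_k$. For one symbol, $p_j(x)\le D:=k|\mathcal A|$. Juxtaposition of words denotes concatenation.

### C. Tests

Following the literature on observable operators and predictive states [17], [18], we describe futures through tests. A *test* is a function $\varphi:\mathcal X^m\to[-1,1]$ with $0\le m<T$. It defines the column vectors
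$$v_\varphi=\int\varphi(y)\,p(y)\,dy,\qquad u_\varphi(x)=\int\varphi(y)\,p(xy)\,dy .$$
The entries of $v_\varphi$ are expectations under the resets. The entries of $u_\varphi$ are regression functions of one image:
$$u_{\varphi,j}(i,a)=D\;\mathbb E\big[\mathbf 1\{J=j,A_1=a\}\,\varphi(X_2,\dots,X_{m+1})\mid I_1=i\big].\tag{1}$$
The test $\varphi_0\equiv1$ of length zero has $u_{\varphi_0}(x)=p(x)$.

## III. PROBLEM STATEMENT AND METHOD

We study the following question.

> *Can initial state interventions replace expert queries for an efficient learner, when images are entangled and the expert's memory is arbitrarily long?*

Our contributions are as follows.

1. We reduce closed-loop imitation to single-frame regression, using only demonstrations collected in advance.
2. We use the reduction to compute masks without faithfulness, and to simulate expert queries under unobserved confounding.
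3. We show that one initial distribution of full support does not suffice for efficient imitation.

### A. Assumptions

**Assumption 1.** The kernels $\mathsf E,\pi_E,\mathsf F$ do not depend on time, and the densities of Section II-B exist.

**Assumption 2.** The resets are *$(\kappa,\zeta)$-spanning*, for a known $\kappa\ge1$. That is, for all $j\in[k]$ and $t\in[T]$ there are measurable row vectors $b_j(w)\in\mathbb R^k$, $w\in\mathcal X^t$, such that
$$\int\|b_j(w)\|_1\,dw\le\kappa,\qquad \int\!\!\int_{\mathcal X^T}\big|p_j(wy)-b_j(w)p(y)\big|\,dy\,dw\le\zeta .\tag{2}$$

In words, the future after a history is approximately a signed combination of fresh starts. The coefficients are unknown. For $t=0$, (2) holds with $b_j=e_j^\top$. The laws $P_j$ may be linearly dependent, and different states may look identical for arbitrarily long. Proposition 3 verifies the assumption for finite systems and for smooth continuous ones.

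**Assumption 3.** Let $\mathcal R$ be the class of functions
$$i\mapsto\mathbb E\big[\mathbf 1\{J=j,A_1=a\}\,g(S_2)\mid I_1=i\big],\qquad j\in[k],\ a\in\mathcal A,\ g:\mathcal S\to[-1,1].$$
We have a regression procedure for $\mathcal R$. Given independent pairs $(I_1,Y)$ with $|Y|\le1$ and $\mathbb E[Y\mid I_1]\in\mathcal R$, it returns a $[-1,1]$-valued estimate with $L_1$ error at most $\eta$, with probability $1-\delta$. Its sample size, running time, and evaluation time are at most $C(\eta,\delta)$.

By the Markov property, every conditional expectation in (1) belongs to $\mathcal R$, however long the test is. The class depends on only one step of the system. For finite $\mathcal I$, averaging gives $C=\mathrm{poly}(|\mathcal I|,1/\eta,\log(1/\delta))$. Some assumption of this kind is necessary, because imitation with $T=k=1$ is already regression.

**Assumption 4.** Under reset $1$, the law of $I_t$ given $X_{<t}$ is the same whether the actions come from the expert or from a policy acting on the recorded history.

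This excludes unobserved confounding. It holds whenever the expert's action probabilities are a function of the recorded history, and it allows nuisance features driven by past actions. Only Theorems 2 and 4 use it.

### B. Derivation

Write $b=b_1$. When $\zeta=0$, every test satisfies
$$b(hx)\,v_\varphi=b(h)\,u_\varphi(x)$$
for almost every history $h$ and symbol $x$. We would like to track $b$ using these equations. Two things stand in the way. Solving them one step at a time can amplify errors exponentially. Moreover, the informative tests may be complicated functions of long futures, and we do not know them.

*The filter.* Suppose we hold a list of tests $\varphi_0,\varphi_1,\dots$, with estimates $\hat v_\ell\in[-1,1]^k$ and $\hat u_\ell$ satisfying
$$\|\hat v_\ell-v_{\varphi_\ell}\|\le\eta,\qquad\int\|\hat u_\ell(x)-u_{\varphi_\ell}(x)\|\,dx\le\eta .\tag{3}$$
We define positive weights $q(x\mid w)$ by induction on $|w|$. Given $w=x_1\cdots x_t$, put $q_\tau=q(x_\tau\mid x_{<\tau})$ and $c_0=e_1^\top$. Let $\hat c$ minimize
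$$G_w(c)=\sum_{\tau=1}^t\Big[\|c_\tau\|^2+\lambda^{-2}\sum_\ell\big(q_\tau c_\tau\hat v_\ell-c_{\tau-1}\hat u_\ell(x_\tau)\big)^2\Big]\tag{4}$$
over row vectors $c_1,\dots,c_t$. Let $f_w(x)$ be $\hat c_t\hat u_0(x)$ clipped to $[\theta,Q]$, and set
$$\hat p(x\mid w)=\frac{f_w(x)}{\int f_w},\qquad q(x\mid w)=\frac{f_w(x)}{\hat Z_w}.$$
Here $\hat Z_w$ is the average of $f_w$ over a fixed reference sample from $\nu$.

Let $\hat p(w)$ and $\tilde p(w)$ be the products along $w$ of $\hat p(\cdot\mid\cdot)$ and of $q(\cdot\mid\cdot)$, respectively. The first is the density of a law $\hat P$, which can be sampled by rejection from $\nu$. The second can be evaluated exactly. The variable $c_\tau$ represents $b(x_{\le\tau})/\tilde p(x_{\le\tau})$.

*Finding tests.* Let $H_w(d)$ be the expression (4) with $d$ in place of $c$ and $d_0=0$. It is a positive definite quadratic form. The uncertainty of the filter is the *width*
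$$W(w,x)=\max\{d_t\hat u_0(x):H_w(d)\le1\}.\tag{5}$$
Let $d(wx)$ be the maximizer, taken to be zero when the width is zero. It is computed by solving one linear system, and every $\|d_\tau(wx)\|$ is at most $1$.

We use these worst-case errors as new tests. Fix $1\le\tau\le t<T$, a history $h\in\mathcal X^{\tau-1}$, and a symbol $x$. The $2k$ *candidates* of $(\tau,t,h,x)$ are the coordinates of
$$y\mapsto d_{\tau-1}(hxy)\quad\text{and}\quad y\mapsto d_\tau(hxy),\qquad y\in\mathcal X^{t+1-\tau}.$$
A candidate is worth keeping if its vector lies outside the ellipsoid of
$$\Sigma=\lambda^2\mathrm{Id}+\sum_\ell\hat v_\ell\hat v_\ell^\top .$$
Candidates are evaluated on ordinary demonstrations from the resets. The history $h$ is synthetic and is never shown to the expert.

**Remark 1.** Growing a list of tests goes back to Angluin [19]. The use of one convex program along the whole history, together with an elliptical potential, follows Golowich, Liu, and Shetty [11]. Their learner can query any history and future. The new step here is Lemma 10, which shows that without any such queries, either the candidates enlarge the ellipsoid or the width is small.

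### C. Imitation Learning Workflow

For a target accuracy $\varepsilon\in(0,1)$, set
$$\theta=\frac{\varepsilon}{16T},\qquad Q=\frac{16\kappa DT}{\varepsilon},\qquad B=\frac Q\theta,\qquad \sqrt\lambda=\frac{\varepsilon^2}{12000\,T^4k^3B^2\kappa}.$$
Let $L$ be the least positive integer with $2^L>(1+(L+1)/\lambda^2)^k$, so that $L=O(k\log(k/\lambda))$. Put $\eta=\lambda/L$ and $N=\lceil\lambda^{-1/2}\log(4LT^2/\delta)\rceil$. The workflow has three steps.

1. Collect all demonstrations and split them into batches. Each estimate below uses a fresh batch.
2. Run Algorithm 1.
3. Deploy the policy $\hat\pi(a\mid w,i)\propto f_w(i,a)$.

Eliminating $c_1,\dots,c_{t-1}$ from (4) leaves a quadratic function of $c_t$. The deployed policy is therefore recurrent, with a state of $O(k^2)$ numbers.

> **Algorithm 1** (Test discovery)
>
> 1. Start the list with $\varphi_0$ and its estimates (3). Draw the reference sample.
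> 2. Form the filter and $\Sigma$ from the current list.
> 3. For each $1\le\tau\le t<T$, draw $N$ independent pairs $(h,x)\sim\hat P\otimes\nu$ with $|h|=\tau-1$. Estimate $v_\varphi$ to accuracy $\eta$ for every candidate $\varphi$.
> 4. If some estimate has $\|\hat v\|_{\Sigma^{-1}}>1$, add that test, estimate its $u_\varphi$ by (1), and return to step 2.
> 5. Otherwise, return the filter.

## IV. THEORETICAL GUARANTEES

Theorem 1 shows that Algorithm 1 learns the law of expert trajectories, and Theorem 2 converts this into closed-loop imitation. Proposition 3 gives families of spanning resets. Theorems 4 and 5 treat observed and unobserved confounders, respectively.

We call a procedure *efficient* if its sample size and running time are polynomial in $k,T,|\mathcal A|,\kappa,1/\varepsilon,\log(1/\delta)$ and $C(\eta',\delta')$, where $1/\eta'$ and $\delta/\delta'$ are polynomial in the preceding parameters. For finite $\mathcal I$, this is polynomial time in $|\mathcal I|$ and those parameters, with no oracle.

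**Theorem 1.** *There is an absolute constant $c_*$ such that the following holds. Suppose Assumptions 1–3 hold with*
$$\zeta\le\big(\varepsilon/(2kT|\mathcal A|\kappa)\big)^{c_*}.\tag{6}$$
*Then, with probability at least $1-\delta$, Algorithm 1 terminates efficiently and its output satisfies $\mathrm{TV}(\hat P,P_1)\le\varepsilon$ and $\|\tilde p-p_1\|_1\le3\varepsilon$ on $\mathcal X^T$.*

*Proof sketch (informal):* Each new test doubles $\det\Sigma$, so there are few rounds. The true coefficients have moderate cost in (4), so the width controls the prediction error. The average width telescopes into correlations between one-step residuals and the true vectors $p(y)$. Consider an eigendirection of $\Sigma$ with eigenvalue $\sigma^2$. The constraint in (5) bounds its contribution by about $\lambda/\sigma$. The absence of new tests bounds it by about $\sigma$. One of these is at most $\sqrt\lambda$, so no spectral gap is needed. ∎

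Write $P^\pi$ for the law of $X_1,\dots,X_T$ when the policy $\pi$ controls the system from reset $1$.

**Theorem 2.** *Suppose Assumptions 1–4 hold, and (6) holds with $\varepsilon/(2T)$ in place of $\varepsilon$. Then one can efficiently compute a policy with $\mathrm{TV}(P^{\hat\pi},P_1)\le\varepsilon$, with probability at least $1-\delta$.*

Thus the deployed policy matches the expert, within $\varepsilon$, on every $[0,1]$-valued cost of the recorded trajectory.

**Proposition 3.** *Under Assumption 1, the resets are spanning in each of the following cases.*

*(a) The state space is finite, and every point mass is a linear combination of the resets with coefficients of $\ell_1$ norm at most $\kappa$. Then $\zeta=0$.*

*(b) The state space is $[0,1]^n$, and the law of $(X_1,S_2)$ given $S_1=s$ is $r$ times continuously differentiable in $s$ in total variation norm. Resets $2,\dots,k$ are the points of a sufficiently fine regular grid. Then $\kappa=O(1)$ and $\zeta=O(k^{-r/n})$, with constants depending on $n$, $r$, and the derivative bounds.*

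Case (a) places no condition on the dynamics or emissions. In case (b), condition (6) holds with polynomially many resets once $r\ge2c_*n$.

We next return to the masking problem of [1]. Suppose that images have $d_{\mathcal O}$ coordinates. A *mask* $\psi$ deletes some of them at all times. Let $\pi^*$ be the law of $A_t$ given $(X_{<t},I_t)$ under $P_1$, and let $\pi^\psi$ be its law given the masked history. Define the *masking loss*
$$\Lambda(\psi)=\sum_{t=1}^T\mathbb E_{P_1}\mathrm{TV}(\pi^*,\pi^\psi).$$

**Theorem 4.** *Let $\gamma\in(0,1)$ and $\varepsilon=\gamma/(32T)$. Suppose Assumptions 1–4 and (6) hold, and Assumption 3 also holds for masked images. A procedure that is efficient and polynomial in $d_{\mathcal O}$ returns a mask $\psi$ and a policy $\hat\pi^\psi$ that ignores the masked coordinates. With probability at least $1-\delta$:*

*(i) The mask is conservative: $\Lambda(\psi)\le\gamma$ and $\mathrm{TV}(P^{\hat\pi^\psi},P_1)\le2\gamma$.*

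*(ii) The mask is maximal: deleting any further coordinate gives masking loss greater than $\gamma/4$.*

Finally, we drop Assumption 4, so the expert may act on a state that the history does not reveal. In a *query episode*, the learner sees $I_t$ and an expert label drawn from $\pi_E(\cdot\mid S_t,I_t)$ at each of $T$ steps, and executes an action of its own choice. This is the access used by DAgger [3].

**Theorem 5.** *Let $\mathcal S=[k]$, let reset $j$ set $S_1=j$, and suppose Assumptions 1 and 3 hold. Suppose also that $\pi_E(a\mid s,i)\ge\rho>0$ for all $a,s,i$, and that for some $\mu>0$,*
$$\Big\|\sum_jc_jP_j\Big\|_1\ge\mu\|c\|\quad\text{on }\mathcal X^{T-1},\text{ for all }c\in\mathbb R^k.\tag{7}$$
*From demonstrations alone, one can build a simulator that is efficient and polynomial in $1/\mu$ and $1/\rho$. With probability at least $1-\delta$, its query episodes are within total variation $\varepsilon$ of real ones, simultaneously for every learner strategy.*

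Condition (7) concerns whole trajectories, so no short window needs to be informative.

**Remark 2.** Condition (7) cannot be omitted. Take three states $s_0,s_1,s_*$ with blank images, and two absorbing states displaying $0$ and $1$. In $s_b$, the expert plays $b$ with probability $2/3$, and the next image is $b$. In $s_*$, the expert plays uniformly, and the next image equals the executed action with probability $2/3$. A start state leading to $s_*$ and one leading uniformly to $\{s_0,s_1\}$ give the same demonstrations under every reset. Yet executing action $1$ leads to image $1$ with probability $2/3$ in the first system and $1/2$ in the second.

## V. AN ILLUSTRATIVE SYSTEM

### A. Environment

We formalize the example of Section I using the parity construction of [5]. Fix a secret $\omega\in\{0,1\}^n$ and $T>n$. The state consists of a clock $\tau\in[n+2]$, a hidden bit, and a brake light. It normally starts at $(1,0,0)$. Each image shows the light and a fresh uniform bit $\xi$. The light is always updated to the executed action.

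- While $\tau\le n$, the expert plays $0$, the hidden bit is incremented by $\omega_\tau\xi$ modulo $2$, and the clock advances.
- At $\tau=n+1$, the expert plays the hidden bit, flipped with probability $1/10$. The executed action becomes the hidden bit, and the clock advances.
- At $\tau=n+2$, the clock and hidden bit stay fixed, and the expert plays that bit.

Assumption 4 holds. Copying the light errs at most once per demonstration, but never brakes in closed loop.

The *learning parity with noise* assumption [21] states that no polynomial-time algorithm recovers every $\omega$, with probability at least $1/2$, from uniform vectors $\xi\in\{0,1\}^n$ labeled by $\langle\omega,\xi\rangle \bmod 2$ with noise rate $1/10$.

**Proposition 6.** *Let $T$ be polynomial in $n$. Under this assumption, no polynomial-time learner outputs, with probability $2/3$ for every $\omega$, a polynomial-time policy with $\mathrm{TV}(P^\pi,P_1)\le1/10$. This holds even if it receives demonstrations both from the normal start and from an unrecorded uniformly random state.*

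*In contrast, add for each state a reset that moves there with an unknown probability at least $\beta_0$ and otherwise leaves the normal start unchanged. Then closed-loop error $\varepsilon$ is attainable in time $\mathrm{poly}(n,1/\beta_0,1/\varepsilon)$.*

### B. Discussion

Proposition 6 shows that the useful information lies in the differences between resets. Full support of one initial distribution is insufficient, while weak and uncalibrated interventions suffice if they span.

The main restriction is that the resets must influence everything that carries information forward, including the expert's memory. The spanning error must be inverse-polynomially small. The polynomial bounds have large degree, and we make no claim about practical performance.

## VI. CONCLUSION

Spanning initial state interventions reduce imitation with arbitrary memory to regression on one image. The reduction is efficient, uses only demonstrations collected in advance, and controls closed-loop behavior. It also yields masks without faithfulness and, under the conditions of Theorem 5, replaces expert queries in the presence of unobserved confounders.

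## REFERENCES

[1] S. Pfrommer, Y. Bai, H. Lee, S. Sojoudi. Initial state interventions for deconfounded imitation learning. arXiv:2307.15980, 2023.

[2] P. de Haan, D. Jayaraman, S. Levine. Causal confusion in imitation learning. NeurIPS, 2019.

[3] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

[4] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[5] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.

[6] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. JCSS, 2012.

[7] A. Hefny, C. Downey, G. Gordon. Supervised learning for dynamical system learning. NeurIPS, 2015.

[8] N. Golowich, A. Moitra, D. Rohatgi. Planning and learning in partially observable systems via filter stability. STOC, 2023.

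[9] S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.

[10] A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

[11] N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

[12] D. Rohatgi, D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. COLT, 2025.

[13] P. Ortega et al. Shaking the foundations: Delusions in sequence models for interaction and control. Preprint, 2021.

[14] R. Vuorio et al. Deconfounding imitation learning with variational inference. arXiv:2211.02667, 2022.

[15] G. Swamy, S. Choudhury, J. A. Bagnell, Z. S. Wu. Causal imitation learning under temporally correlated noise. ICML, 2022.

[16] D. Kumor, J. Zhang, E. Bareinboim. Sequential causal imitation learning with unobserved confounders. NeurIPS, 2021.

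[17] H. Jaeger. Observable operator models for discrete stochastic time series. Neural Computation, 2000.

[18] M. Littman, R. Sutton, S. Singh. Predictive representations of state. NeurIPS, 2001.

[19] D. Angluin. Learning regular sets from queries and counterexamples. Information and Computation, 1987.

[20] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. Information and Computation, 1992.

[21] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.

## APPENDIX A. Proofs for Section IV

We begin with five lemmas. Since $\eta$ is inverse-polynomial in $k,T,|\mathcal A|,\kappa,1/\varepsilon$, we can fix $c_*$ so that (6) implies $\zeta\le\eta$. Note that $\kappa,D\le B$, and that $q(x\mid w)$ and $\hat p(x\mid w)$ are at most $B$.

**Lemma 7.**

*(a) For laws $P,P'$ on $\mathcal X^T$ with prefix densities $g,g'$,*
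$$\mathrm{TV}(P,P')\le\sum_{t=0}^{T-1}\int_{\mathcal X^t}\min(g(w),g'(w))\,\mathrm{TV}\big(P(\cdot\mid w),P'(\cdot\mid w)\big)\,dw,$$
*where the conditional laws are those of the next symbol.*

*(b) For laws $P,P'$ of a pair $(U,V)$, we have $\mathbb E_P\,\mathrm{TV}(P(\cdot\mid U),P'(\cdot\mid U))\le2\,\mathrm{TV}(P,P')$.*

*(c) For nonnegative $f,g$ with positive integrals, $(\int g)\,\mathrm{TV}(f/\!\int\! f,\ g/\!\int\! g)\le\|f-g\|_1$.*

*Proof.* For (a), couple the processes maximally at each step. The density of the event that both produce $w$ is at most $\min(g(w),g'(w))$. For (b), use the triangle inequality with the law that draws $U$ from $P$ and then $V$ from $P'(\cdot\mid U)$. For (c), rescaling $f$ to have mass $\int g$ moves it by $|\int f-\int g|\le\|f-g\|_1$ in $L_1$. ∎

Call $(\tau,t,h,x)$ *covered* if all its candidates satisfy $\|v_\varphi\|_{\Sigma^{-1}}\le2$.

**Lemma 8.** *With probability at least $1-\delta$, Algorithm 1 terminates efficiently and its output has the following properties.*

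*(i) The list has at most $L$ tests, and all satisfy (3).*

*(ii) For $|w|\le T$, we have $|\tilde p(w)-\hat p(w)|\le(\varepsilon/8)\hat p(w)$. In particular, $\tilde p$ and $\hat p$ agree within a factor of $2$.*

*(iii) For each $(\tau,t)$, a pair $(h,x)\sim\hat P\otimes\nu$ is uncovered with probability at most $\sqrt\lambda$.*

*Proof.* Adding a test multiplies $\det\Sigma$ by $1+\|\hat v\|_{\Sigma^{-1}}^2>2$. Initially $\det\Sigma\ge\lambda^{2k}$. After $m$ additions, the trace gives $\det\Sigma\le(\lambda^2+m+1)^k$. The definition of $L$ rules out $m=L$.

There are therefore polynomially many estimates. Each test is fixed before its batch is used. Hoeffding's inequality, together with Assumption 3 at accuracy $\eta/(kD)$, makes all estimates $\eta$-accurate except with probability $\delta/4$. This proves (i).

The clipped functions $x\mapsto c\,\hat u_0(x)$, for $c\in\mathbb R^k$, form a class of pseudo-dimension at most $k$ with values in $[\theta,Q]$. For such a class, $\mathrm{poly}(k,Q/\theta^2,\log(1/\delta))$ samples estimate all means within $\theta^2$, except with probability $\delta/4$ [20]. Then $\hat Z_w/\int f_w\in[1-\theta,1+\theta]$ for all $w$. Multiplying at most $T$ such ratios gives (ii).

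An uncovered sample triggers step 4, since $\|\hat v-v_\varphi\|_{\Sigma^{-1}}\le\eta/\lambda\le1$. If (iii) fails in some round for some $(\tau,t)$, all $N$ samples are covered with probability at most $\delta/(4LT^2)$. A union bound gives (iii), except with probability $\delta/4$.

Finally, each rejection sampling trial succeeds with probability at least $1/B$. Polynomially many trials suffice, except with probability $\delta/4$. ∎

From now on we work on the event of Lemma 8. For $w\in\mathcal X^t$, define the *true path* by $c^*_\tau=b(w_{\le\tau})/\tilde p(w_{\le\tau})$, so that $c_0^*=e_1^\top$.

**Lemma 9.** *For $w\sim\hat P$ of length $t<T$, we have $\mathbb E\|c_\tau^*\|_1\le2\kappa$ for all $\tau\le t$, and*
$$\mathbb E\sqrt{G_w(c^*)}\le10TB\kappa .$$

*Proof.* The first bound follows from $\hat p\le2\tilde p$ and (2).

Write $w_{\le\tau}=hx$. For any test $\varphi$,
$$b(hx)v_\varphi-b(h)u_\varphi(x)=\int\varphi(y)\big[b(hx)p(y)-p_1(hxy)\big]dy+\int\varphi(y)\big[p_1(hxy)-b(h)p(xy)\big]dy .$$
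Inequality (2) also holds for shorter suffixes, by marginalization. Hence the absolute value of this expression integrates over $(h,x)$ to at most $2\zeta$. Combining this with (3),
$$\iint\big|b(hx)\hat v_\ell-b(h)\hat u_\ell(x)\big|\,dx\,dh\le2\zeta+2\kappa\eta\le4\kappa\eta .$$

The $(\tau,\ell)$ residual of $c^*$ in (4) equals $[b(hx)\hat v_\ell-b(h)\hat u_\ell(x)]/\tilde p(h)$. Since $\hat p(hx)\le2B\tilde p(h)$, its expected absolute value is at most $8B\kappa\eta$. Bounding a Euclidean norm by a sum gives
$$\mathbb E\sqrt{G_w(c^*)}\le T\big(2\kappa+8B\kappa L\eta/\lambda\big)\le10TB\kappa .\qquad∎$$

**Lemma 10.** *Let $\overline W(w)=\int W(w,x)\,dx$. For $w\sim\hat P$ of length $t<T$,*
$$\mathbb E\,\overline W(w)\le36\,Tk^3B\sqrt\lambda .$$

*Proof.* The width vanishes for $t=0$, so let $t\ge1$.

*Step 1: telescoping.* For $0\le\tau\le t$, define
$$F_\tau=\int_{\mathcal X^{t+1}}\tilde p(z_{\le\tau})\;d_\tau(z)\,p(z_{>\tau})\,dz .$$
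Then $F_0=0$. We have $W(w,x)=d_t(wx)\hat u_0(x)\ge0$, $\hat p\le2\tilde p$, and $\int\tilde p\le2$. Therefore (3) gives
$$\mathbb E\,\overline W\le2F_t+4\eta .\tag{8}$$
Write $z=hxy$ with $|h|=\tau-1$. Then $F_\tau-F_{\tau-1}=\iint\tilde p(h)R(h,x)\,dx\,dh$, where
$$R(h,x)=\int\big[q(x\mid h)\,d_\tau(hxy)\,p(y)-d_{\tau-1}(hxy)\,p(xy)\big]dy .$$
The vectors $d_\tau$ have norm at most $1$, so $|R|\le kB+kD\le2kB$.

*Step 2: the residual is small on known tests.* Let $M_x$ be the matrix with rows $b_1(x),\dots,b_k(x)$. Define
$$\chi(x)=\int_{\mathcal X^T}\|p(xy)-M_xp(y)\|_1\,dy,\qquad\beta(x)=B+\|M_x\|,$$
$$\alpha(x)=\lambda\beta(x)+\lambda+\sum_\ell\|\hat u_\ell(x)-M_x\hat v_\ell\| .$$
By (2), $\int\chi\le k\zeta$ and $\int\|M_x\|\,dx\le k\kappa$. Also $\|u_\varphi(x)-M_xv_\varphi\|\le\chi(x)$ for every test. Each term of the sum over $\ell$ thus integrates to at most $\eta+k\zeta+k\kappa\eta\le3kB\eta$. It follows that
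$$\int\beta\le2kB,\qquad\int\alpha\le6kB\lambda .\tag{9}$$

Fix $(h,x)$ and write $q=q(x\mid h)$. Define a row vector and a $k\times k$ matrix by
$$r(y)=q\,d_\tau(hxy)-d_{\tau-1}(hxy)M_x,\qquad K=\int p(y)\,r(y)\,dy .$$
Then $|R-\operatorname{tr}K|\le\chi(x)$ and $\|r(y)\|\le\beta(x)$. Moreover,
$$r(y)\hat v_\ell=\big[q\,d_\tau\hat v_\ell-d_{\tau-1}\hat u_\ell(x)\big]+d_{\tau-1}\big[\hat u_\ell(x)-M_x\hat v_\ell\big].$$
By the constraint in (5), the first brackets have Euclidean norm at most $\lambda$ as $\ell$ varies. Since $\|r\Sigma^{1/2}\|^2=\lambda^2\|r\|^2+\sum_\ell(r\hat v_\ell)^2$, we obtain
$$\|r(y)\Sigma^{1/2}\|\le\alpha(x)\quad\text{for every }y.\tag{10}$$

*Step 3: covered pairs.* We have $K=qK_1-K_0M_x$, where
$$K_1=\int p(y)\,d_\tau(hxy)\,dy,\qquad K_0=\int p(y)\,d_{\tau-1}(hxy)\,dy .$$
The columns of $K_0$ and $K_1$ are exactly the vectors $v_\varphi$ of the candidates. If $(\tau,t,h,x)$ is covered, then $\|\Sigma^{-1/2}K_0\|$ and $\|\Sigma^{-1/2}K_1\|$ are at most $2\sqrt k$. Hence
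$$\|\Sigma^{-1/2}K\|\le2\sqrt k\,\beta(x).\tag{11}$$

Let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2$. Inequality (11) gives $|e^\top Ke|\le2\sqrt k\,\beta\sigma$. Inequality (10) gives
$$|e^\top Ke|\le\int|e^\top p(y)|\,|r(y)e|\,dy\le\sqrt k\,\alpha/\sigma .$$
The geometric mean of these bounds is $\sqrt{2k\alpha\beta}$, which does not depend on $\sigma$. Summing over an eigenbasis yields $|\operatorname{tr}K|\le k\sqrt{2k\alpha(x)\beta(x)}$. By (9) and the Cauchy–Schwarz inequality, this bound integrates over $x$ to at most $5k^3B\sqrt\lambda$.

*Step 4: summation.* We apply Lemma 8(iii) to the uncovered pairs and find
$$\mathbb E_{\hat P\otimes\nu}|R|\le5k^3B\sqrt\lambda+k\zeta+2kB\sqrt\lambda\le8k^3B\sqrt\lambda .$$
Since $\tilde p\le2\hat p$, summing over $\tau$ gives $F_t\le16Tk^3B\sqrt\lambda$. Now apply (8). ∎

**Lemma 11.** *Let $|w|=t<T$. Put $g_w(x)=p_1(wx)/\tilde p(w)$ and $\Delta(w)=\int|p_1(wx)-b(w)p(x)|\,dx$. If $\|c_t^*\|_1\le Q/D$, then*
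$$\|f_w-g_w\|_1\le\sqrt{G_w(c^*)}\;\overline W(w)+\eta\|c_t^*\|+\Delta(w)/\tilde p(w)+\theta .$$

*Proof.* The quadratic part of $G_w$ is $H_w$, and $\hat c$ is the minimizer. Thus $G_w(c^*)=G_w(\hat c)+H_w(c^*-\hat c)\ge H_w(c^*-\hat c)$. By (5),
$$|(\hat c_t-c_t^*)\hat u_0(x)|\le\sqrt{G_w(c^*)}\,W(w,x).$$
Replacing $c_t^*\hat u_0$ by $c_t^*p$ costs at most $\eta\|c_t^*\|$ in $L_1$. Clipping is $1$-Lipschitz, so the first two terms of the claim bound the distance from $f_w$ to the clipped version of $c_t^*p$.

By hypothesis $c_t^*p(x)\le Q$, so this clipped version is $\max(c_t^*p,\theta)$. Since $g_w\ge0$, its distance to $g_w$ is at most $\|c_t^*p-g_w\|_1+\theta=\Delta(w)/\tilde p(w)+\theta$. ∎

The main results now follow.

**Proof of Theorem 1.** We have $\int g_w=p_1(w)/\tilde p(w)$. Lemma 7(c) therefore gives
$$p_1(w)\,\mathrm{TV}\big(\hat P(\cdot\mid w),P_1(\cdot\mid w)\big)\le\tilde p(w)\|f_w-g_w\|_1\le2\hat p(w)\|f_w-g_w\|_1 .$$
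Hence the $t$-th term in Lemma 7(a) is at most $\mathbb E_{\hat P}\min(1,2\|f_w-g_w\|_1)$. By Lemmas 9 and 11 and the bound $\int\Delta\le\zeta$, this is at most
$$\hat P\big(\|c_t^*\|_1>Q/D\big)+\mathbb E\min\big(1,2\sqrt{G_w(c^*)}\,\overline W\big)+(4\kappa\eta+4\zeta)+2\theta .$$
The first term is at most $2\kappa D/Q=\varepsilon/(8T)$, by Markov's inequality. The third is at most $\varepsilon/(4T)$, and the fourth equals $\varepsilon/(8T)$. For the second, use $\min(1,a)\le\sqrt a$, the Cauchy–Schwarz inequality, and Lemmas 9 and 10. They bound it by
$$\Big(2\cdot10TB\kappa\cdot36Tk^3B\sqrt\lambda\Big)^{1/2}\le\frac{\varepsilon}{4T}.$$
Summing over $t$ gives $\mathrm{TV}(\hat P,P_1)\le\varepsilon$. Lemma 8(ii) then gives $\|\tilde p-p_1\|_1\le3\varepsilon$. ∎

**Proof of Theorem 2.** By Assumption 4, a policy $\pi$ and the expert can be coupled to see the same images until their actions first differ. Therefore
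$$\mathrm{TV}(P^\pi,P_1)\le\sum_t\mathbb E_{P_1}\mathrm{TV}(\pi,\pi^*).\tag{12}$$
The policy $\hat\pi$ is the conditional law of the action under $\hat P$. By Lemma 7(b),
$$\sum_t\mathbb E_{P_1}\mathrm{TV}(\hat\pi,\pi^*)\le2T\,\mathrm{TV}(\hat P,P_1).\tag{13}$$
Apply Theorem 1 with accuracy $\varepsilon/(2T)$. ∎

**Proof of Proposition 3.** Suppose that the trajectory law from each state $s$ is within $\zeta$ in $L_1$ of $\sum_lc_l(s)P_l$, where $c$ is measurable and $\|c(s)\|_1\le\kappa$. By the Markov property and time invariance,
$$b_j(w)=p_j(w)\,\mathbb E\big[c(S_{t+1})\mid J=j,\ X_{\le t}=w\big]$$
satisfies (2). In case (a), the hypothesis supplies $c(s)$ with zero error.

In case (b), take the weights of tensor-product Lagrange interpolation on a block of $r^n$ neighboring grid points around $s$. They have bounded $\ell_1$ norm and reproduce polynomials of degree less than $r$. By Taylor's theorem, they approximate the law of $(X_1,S_2)$ within $O(k^{-r/n})$. The trajectory law is the image of this law under a fixed Markov kernel, which cannot increase the error. ∎

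**Proof of Theorem 4.** Push the signed measures $b_j(w)\,dw$ forward under a mask. This shows that the masked process satisfies (2) with the same $\kappa$ and $\zeta$. The proof of Theorem 1 uses only (2), the bound $p_j(x)\le D$, and the estimates (3), so it applies to the masked process.

By (13), we can learn $\pi^*$ and any $\pi^\psi$ with summed expected error at most $\gamma/16$ each. Comparing the two learned policies on fresh demonstrations from reset $1$ then estimates $\Lambda(\psi)$ within $\gamma/4$.

Start from the empty mask and visit the coordinates in order. Delete a coordinate if the estimated loss of the enlarged mask is at most $3\gamma/4$. Divide the failure probability among these estimates. The final mask has $\Lambda(\psi)\le\gamma$, and (12) gives (i).

For (ii), suppose $\psi'$ deletes at least the coordinates deleted by $\psi''$. Then $\pi^{\psi'}$ is a function of the $\psi''$-masked history, and $\pi^{\psi''}$ is the conditional expectation of $\pi^*$ given that history. Jensen's inequality gives $\mathbb E\,\mathrm{TV}(\pi^{\psi''},\pi^{\psi'})\le\mathbb E\,\mathrm{TV}(\pi^*,\pi^{\psi'})$. Thus $\Lambda(\psi'')\le2\Lambda(\psi')$.

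A retained coordinate belongs to a rejected trial mask $\psi''$ with $\Lambda(\psi'')>\gamma/2$. Take $\psi'$ to be the final mask with that coordinate also deleted. ∎

**Proof of Theorem 5.** Assumption 2 holds with $\kappa=1$ and $\zeta=0$. We may take $M_x(s,s')$ to be the density of $(X_1,S_2)=(x,s')$ given $S_1=s$, and then $u_\varphi(x)=M_xv_\varphi$. Note that (7) forces $\mu\le1$.

Apply Theorem 1 with each reset as the target, horizon $T-1$, and accuracy $\varepsilon_1=\mu^2/(96k^2)$. This gives a vector $\tilde{\mathbf p}$ of positive functions with $\|\tilde p_j-p_j\|_1\le3\varepsilon_1$. Put $m=\sum_j\tilde p_j$, so that $\int m\le2k$. Take the tests $\tilde p_j/m$ for $j\in[k]$. Let $V$ and $U(x)$ have their vectors $v_\varphi$ and $u_\varphi(x)$ as columns.

The matrix $V$ is within $3k\varepsilon_1=\mu^2/(32k)$ of $\Gamma=\int\tilde{\mathbf p}\tilde{\mathbf p}^\top/m$ in operator norm. For a unit vector $c$, the Cauchy–Schwarz inequality and (7) give
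$$2k\,c^\top\Gamma c\ge\|c^\top\tilde{\mathbf p}\|_1^2\ge(\mu-3\sqrt k\,\varepsilon_1)^2\ge\mu^2/4 .$$
Thus any estimate $\hat V$ within $\mu^2/(32k)$ of $V$ has $\|\hat V^{-1}\|\le16k/\mu^2$. Set $\hat M_x=\hat U(x)\hat V^{-1}$. Then
$$\hat M_x-M_x=\big(\hat U(x)-U(x)+M_x(V-\hat V)\big)\hat V^{-1},\qquad\int\|M_x\|\,dx\le k .$$
We can therefore estimate $M$ efficiently to any inverse-polynomial $L_1$ accuracy. Take positive parts and normalize. By Lemma 7(c), we obtain for every $s$ a law of $(I_1,A_1,S_2)$ within total variation $\varepsilon_2=\varepsilon\rho/(3T)$ of the true one. Its density is polynomially bounded, so it can be sampled by rejection using first frames of demonstrations.

In state $s$, the simulator draws an image and a label from this law. It draws the next state from the estimated conditional law $\hat{\mathsf F}(\cdot\mid s,i,a)$ at the executed action $a$, chosen arbitrarily where undefined. By Lemma 7(b) and $\pi_E\ge\rho$,
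$$\mathbb E_{i\sim\mathsf E(\cdot\mid s)}\sum_a\mathrm{TV}\big(\hat{\mathsf F}(\cdot\mid s,i,a),\mathsf F(\cdot\mid s,i,a)\big)\le2\varepsilon_2/\rho .$$
For any learner strategy, a stepwise coupling with the real system thus fails with probability at most $\varepsilon_2+2\varepsilon_2/\rho\le\varepsilon/T$ per step. ∎

## APPENDIX B. Proofs for Section V

**Proof of Proposition 6.** One noisy parity sample, padded with fresh bits, yields a demonstration from the normal start. Under the uniform start, the hidden bit is uniform and independent of the clock, the light, and the displayed bits. The expert's decision is then an independent fair coin, so these demonstrations can be generated without knowing $\omega$.

Suppose the learner returns a policy with $\mathrm{TV}(P^\pi,P_1)\le1/10$. We can run it on any $\xi\in\{0,1\}^n$, followed by a fresh bit, while setting the light to its previous action. Let $g(\xi)$ be its action at step $n+1$. For uniform $\xi$, we have $g(\xi)=\langle\omega,\xi\rangle\bmod2$ with probability at least $4/5$. Hence $g(\xi)\oplus g(\xi\oplus e_j)=\omega_j$ with probability at least $3/5$. Majority votes recover $\omega$, contradicting the assumption.

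For the second claim, each point mass is a combination of its reset and the normal start, with coefficients of $\ell_1$ norm at most $2/\beta_0$. There are $4(n+2)$ states and four images. Proposition 3(a) and Theorem 2 apply. ∎
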